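\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{Single-crossing bets and the optimal rates\\ of defensive forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small a probability forecaster can keep his calibration errors against arbitrary binary outcomes. For every finite family of analytic test functions without a common zero, the minimax error over $n$ rounds has exactly one of the four orders $1$, $\sqrt{\log n}$, $\log n$ and $\sqrt n$. The order is decided by the sign changes of linear combinations of the tests. For any $C^2$-bounded class without a common zero, the rate $\sqrt n$ of defensive forecasting is optimal if and only if some linear combination has only one zero, which is interior and simple. When one such test, the calibration slope of logistic betting, is included, the minimax error for every class of side information equals its sequential Rademacher complexity up to absolute constants.
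\end{abstract}

\noindent
{\it Keywords and phrases:} calibration, game-theoretic probability, logistic betting, minimax rate, randomized forecasting, side information.

\section{Introduction}
\label{sec:intro}

This paper asks how well a probability forecaster can defend himself against betting. In the framework of Shafer and Vovk \cite{SV}, Forecaster announces a probability $p_t$, Skeptic bets at this price, and Reality chooses $x_t\in\{0,1\}$. Kumon, Li, Takemura and Takeuchi \cite{KLTT} let Skeptic correct $p_t$ by logistic regression on a vector $c_t$ of side information. His log capital is concave in the regression parameter, and its gradient at the origin is
\[
S_n=\sum_{t=1}^n c_t(x_t-p_t).
\]
Forecaster therefore wants to keep $S_n$ small. The strategy with which these authors beat the Japan Meteorological Agency uses the forecast itself as a regressor. They note that the bet then decreases with $p_t$ when the coefficient of the log odds is at most one, and they propose studying the strategies of Forecaster and Reality in this game.

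When $c_t=c(p_t)$ with $c$ continuous, defensive forecasting \cite{VTS} guarantees $\|S_n\|=O(\sqrt n)$. Can Forecaster do better? We show that a weak form of monotonicity settles the question: what matters is whether some bet changes sign exactly once as the price rises.

Our main result, Theorem \ref{thm:main}, gives the minimax order for every analytic $c$. Apart from the trivial value zero, the only possibilities are
\[
1,\qquad \sqrt{\log n},\qquad \log n,\qquad \sqrt n .
\]
The two middle orders require randomized forecasts, although the tests are smooth. Without randomization both become $\sqrt n$. Theorem \ref{thm:gap} extends the criterion for the order $\sqrt n$ to infinite-dimensional classes. Theorem \ref{thm:side} gives the minimax error for an arbitrary class of side information, once the calibration slope of Cox \cite{Cox} is also tested.

The closest earlier results are the following. Vovk \cite{Vovk} proved a lower bound for deterministic Forecaster in terms of $\sum_t p_t(1-p_t)\|c_t\|^2$, a quantity which Forecaster himself controls. For the class of all bounded Lipschitz tests, Ji and Gu \cite{JG} recently proved the sharp lower bound $\sqrt n$, improving the bound $n^{1/3}$ of Qiao and Zheng \cite{QZ}. They use affine tests and outcomes with a drifting mean, so the affine case of our $\sqrt n$ lower bound is theirs. For the class of all bounded tests see Noarov \cite{Noarov}. With side information, upper bounds through online learning are given in \cite{FRST,OKK,FP}, and lower bounds for specially constructed classes in \cite{CLNR}. Fast and slow rates for approachability games are discussed in \cite{PM}. To our knowledge, neither a classification of test families nor a matching lower bound for each class of side information was known. We credit borrowed techniques where they are used.

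Section \ref{sec:formulation} defines the game and recalls two standard tools. Section \ref{sec:strategies} constructs two strategies for Forecaster and one for Reality. Section \ref{sec:rates} states and proves the three theorems. Section \ref{sec:examples} gives examples, and Section \ref{sec:summary} lists some open questions.

\section{Formulation of the game and preliminary results}
\label{sec:formulation}

We allow Forecaster to randomize, as in \cite{FV,VS}. Let $Z$ be the set of values of the external side information.

\begin{quote}
{\sc Randomized Forecasting With Side Information}\\
\textbf{Protocol}:\\
\hspace*{5mm}FOR $t=1,\dots,n$:\\
\hspace*{10mm}Reality announces $z_t\in Z$.\\
\hspace*{10mm}Forecaster announces a finitely supported distribution $\mu_t$ on $[0,1]$.\\
\hspace*{10mm}Reality announces $x_t\in\{0,1\}$.\\
\hspace*{10mm}$p_t$ is drawn from $\mu_t$ and shown to both players.
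\end{quote}

A \emph{test} is a function $w(p,z)$, the number of tickets Skeptic buys at the price $p$. For a class $\cW$ of tests put
\[
\Err_n=\max_{0\le m\le n}\ \sup_{w\in\cW}\ \sum_{t=1}^m w(p_t,z_t)(x_t-p_t),
\qquad
\cE_n(\cW)=\inf\,\sup\,E[\Err_n].
\]
The infimum is over Forecaster's strategies and the supremum is over Reality's. A random strategy of Reality is an average of pure ones, so it can be used for lower bounds. We write $\cE_n^{\det}$ for the value when each $\mu_t$ must be a point mass. Unlike \cite{KLTT}, we allow the forecasts $0$ and $1$. For uniformly bounded and uniformly Lipschitz tests, moving $p_t$ into $(0,1)$ by at most $2^{-t}$ changes the error by a bounded amount.

Until Section \ref{subsec:side} the tests depend on $p$ only. For $c:[0,1]\to\R^d$, the \emph{tests of $c$} are the functions $\theta^\top c$ with $\theta\in\R^d$. We write $\cE_n(c)$ for the value of the class with $\|\theta\|\le1$. For this class
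\[
\Err_n=\max_{m\le n}\|S_m\|,\qquad S_m=\sum_{t\le m}c(p_t)(x_t-p_t).
\]
We say that a function $f\not\equiv0$ \emph{crosses once}, at $q\in(0,1)$, if
\[
f(p)(q-p)\ge0\quad\text{for all }p.
\]
To see why this matters, suppose instead that $f(p)<0<f(p')$ for some $p<p'$. If Forecaster mixes $p$ and $p'$ with weights proportional to $1/|f|$, the expected gain of $f$ is a positive multiple of $p-p'$. Thus the bet loses money on average whichever outcome occurs.

The first tool is defensive forecasting \cite{VTS}.

\begin{lemma}
\label{lem:defensive}
Let $\phi_t$ be a continuous map from $[0,1]$ to a Hilbert space, known to Forecaster before his $t$-th move, with $\|\phi_t(p)\|\le L$. A deterministic Forecaster can ensure that $T_m=\sum_{t\le m}\phi_t(p_t)(x_t-p_t)$ satisfies $\|T_m\|\le L\sqrt m$ for all $m$.
\end{lemma}

\begin{proof}
Let $p_t$ be a zero of $p\mapsto\langle T_{t-1},\phi_t(p)\rangle$. If there is none, take $p_t=1$ when this function is positive and $p_t=0$ when it is negative. Then $\|T_t\|^2\le\|T_{t-1}\|^2+L^2$.
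\end{proof}

The second tool is the minimax argument of Hart \cite{Hart}. In the \emph{informed game}, Reality announces $q_t\in[0,1]$, Forecaster replies with $p_t$, and $x_t$ is drawn with success probability $q_t$.

\begin{lemma}
\label{lem:informed}
Let $\cW$ be uniformly bounded. If Forecaster can guarantee $E[\Err_n]\le B$ in the informed game, then $\cE_n(\cW)\le B$.
\end{lemma}

\begin{proof}
For histories $h=(p_1,x_1,\dots,p_t,x_t)$ put $v(h)=\Err_n$ if $t=n$, and otherwise
\[
v(h)=\max_q\,\inf_p\,\{(1-q)v(h,p,0)+qv(h,p,1)\}.
\]
If Reality announces a maximizing $q$, then $v$ is a submartingale in the informed game. Hence $v(\emptyset)\le B$. The separation theorem, applied to the convex hull of the points $(v(h,p,0),v(h,p,1))$ in the plane, gives $v(h)=\inf_\mu\max_x E_{p\sim\mu}v(h,p,x)$. So in the original game Forecaster can keep the expected increment of $v$ below any given $\varepsilon>0$.
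\end{proof}

\section{Strategies of Forecaster and Reality}
\label{sec:strategies}

Forecaster's two strategies are for the informed game. He divides $[0,1]$ into \emph{cells}, assigns round $t$ to the cell containing $q_t$, and runs a separate strategy in each cell. The total error is at most the sum of the errors of the cells.

Fix a cell. Forecaster uses \emph{low} forecasts $p$, lying weakly to its left, and \emph{high} forecasts, lying weakly to its right. Put $s_p=1$ for the former and $s_p=-1$ for the latter. In the rounds of the cell let
\[
\xi_t=s_{p_t}(x_t-p_t),
\]
and let $\xi_t=0$ in the other rounds. We write $E_t$ for expectation given the past, $q_t$ and $p_t$. In the rounds of the cell, $|\xi_t|\le1$ and $E_t\xi_t=|q_t-p_t|$. For the low forecast $0$ and the high forecast $1$ we have $\xi_t\ge0$ surely, and we call these two forecasts \emph{safe}. We repeatedly use $e^y\le1+y+y^2$ for $|y|\le1$. For $0<\delta\le1$ it gives
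\begin{equation}
\label{eq:drift}
E_te^{-\delta\xi_t}\le1\quad\text{if $p_t$ is safe or $|q_t-p_t|\ge\delta$.}
\end{equation}
Throughout we assume $n\ge2$.

\subsection{The quota strategy}

Let $G$ be a finite set of low and high forecasts with weights $0<\lambda_p\le1$. Let $A_p$ be the current sum of $\xi_t$ over the rounds with $p_t=p$. Forecaster passes through $G$ repeatedly in a fixed order. In pass number $\tau$ he announces $p$ until $A_p\ge\tau\lambda_p$, skipping $p$ if this already holds. Below, $\tau$ is the pass in which the latest forecast was made, and initially $\tau=1$.

\begin{lemma}
\label{lem:quota}
Suppose that $E_te^{-\kappa\xi_t}\le1$ in every round, where $\kappa>0$. There is a random variable $D\ge0$ with $ED\le3\kappa^{-1}\log n$ such that at all times
\begin{equation}
\label{eq:quota}
(\tau-1)\lambda_p\le A_p\le\tau\lambda_p+1\qquad(p\in G),
\end{equation}
except that for one $p$ the lower bound may fail by at most $D$. Hence the gain of any test $f$ in the cell is at all times bounded in absolute value by
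\begin{equation}
\label{eq:quota-gain}
(|G|+D)\max_G|f|+\tau\Big|\sum_{p\in G}\lambda_ps_pf(p)\Big|.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\max_{0\le i\le j\le n}\{-(\xi_{i+1}+\dots+\xi_j)\}$. Then $Ee^{\kappa D}\le1+n^2$, and Jensen's inequality bounds $ED$.

The upper bound in \eqref{eq:quota} holds because $p$ is announced only when $A_p<\tau\lambda_p$. Every $A_p$ met its quota in the previous pass. Only the forecast in current use can have fallen below that quota, and by at most $D$. Finally, the gain of $f$ is $\sum_ps_pA_pf(p)$, and $\sum_p|A_p-\tau\lambda_p|\le|G|+D$.
\end{proof}

\subsection{The steering strategy}

Let $c:[0,1]\to\R^d$ be continuous and $L=\max\|c\|$. For $0\le a\le b\le1$ define the continuous function
\begin{equation}
\label{eq:psi}
\psi(a,b)=\min_{\|\theta\|=1}\max\Big\{\max_{p\le a}\,(-\theta^\top c(p)),\ \max_{p\ge b}\,\theta^\top c(p)\Big\}.
\end{equation}
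When $\psi(a,b)>0$, Forecaster can push $S_t$ in every direction. The next strategy does so while risking only a bounded increase of a potential that grows like $\|S_t\|^2$. It will be essential that the bound depends only logarithmically on $\psi$.

\begin{lemma}
\label{lem:steer}
Let the low forecasts be $[0,a]$ and the high forecasts be $[b,1]$, where $a<b$ and $\psi(a,b)\ge\psi_0$ with $0<\psi_0\le1$. Suppose that each of these forecasts gives $E_t\xi_t\ge2\alpha E_t|\xi_t|$ in the cell, where $0<\alpha\le1/2$. Then Forecaster can keep the expected error of the cell below
\[
C\big(\sqrt{\log n}+\log(1/\psi_0)\big),
\]
where $C$ depends only on $d$, $L$ and $\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, the compact convex hull of the vectors $-s_pc(p)$ contains the ball of radius $\psi_0$. Apply Carath\'eodory's theorem to the points $\pm\psi_0e_i$, where the $e_i$ are the coordinate vectors. This gives a set $G$ of at most $2d(d+1)$ forecasts with
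\begin{equation}
\label{eq:span}
\max_{p\in G}\,(-s_pY^\top c(p))\ge\psi_0\|Y\|/\sqrt d\qquad(Y\in\R^d).
\end{equation}
Let $S$ be the current sum of $c(p_t)(x_t-p_t)$ over the rounds of the cell. Define
\[
\Phi(S)=\min_{\lambda\in[-1,\infty)^G}\Big\{\Big\|S+\sum_{p\in G}\lambda_ps_pc(p)\Big\|^2+\psi_0\sum_{p\in G}e^{\alpha\lambda_p}\Big\}.
\]
Take a minimizer $\lambda$, and put $Y=S+\sum_p\lambda_ps_pc(p)$ and $u(p)=-2s_pY^\top c(p)$. Minimality gives
\begin{equation}
\label{eq:kkt}
u(p)\le\alpha\psi_0e^{\alpha\lambda_p}\quad(p\in G),\qquad\text{with equality if }\lambda_p>-1.
\end{equation}
Let $M=L^2/\alpha$. A forecast $p$ changes $S$ by $\xi s_pc(p)$. Forecaster follows the first applicable rule below.

\emph{(a) Some $p\in G$ has $u(p)\ge M$.} Move $p$ toward $0$ if it is low and toward $1$ if it is high. Stop when $u(p)=M$ or when the endpoint is reached, and announce this point. In the latter case $u(p)\ge M$ and $\xi\ge0$. Keeping $\lambda$ fixed, we obtain in both cases
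\[
\Delta\Phi\le-u(p)\xi+L^2\xi^2\le M(-\xi+\alpha\xi^2).
\]

\emph{(b) Some $p\in G$ has $\lambda_p\ge0$.} Announce $p$. Replacing $\lambda_p$ by $\lambda_p-\xi\ge-1$ leaves $Y$ unchanged. By \eqref{eq:kkt},
\[
\Delta\Phi\le\psi_0e^{\alpha\lambda_p}(e^{-\alpha\xi}-1)\le u(p)(-\xi+\alpha\xi^2),\qquad 0<u(p)<M.
\]

\emph{(c) All $\lambda_p<0$.} Then \eqref{eq:span} and \eqref{eq:kkt} give $\|Y\|\le\sqrt d$. Announce any $p\in G$. The new value of $\Phi$ is at most $C_0=(\sqrt d+L)^2+|G|$.

Put $X=-\xi+\alpha\xi^2$. Then $|X|\le2$, $X^2\le4|\xi|$ and $E_tX\le-\alpha E_t|\xi|$. Hence $E_te^{vX}\le1$ for $0\le v\le\alpha/4$. Let $\eta=\alpha/(4M)$, and let $\Phi_t$ be the potential after round $t$. In every round
\[
E_te^{\eta\Phi_t}\le e^{\eta\Phi_{t-1}}+e^{\eta C_0}.
\]
Since $\Phi_0\le C_0$, we get $E\max_{t\le n}e^{\eta\Phi_t}\le(n+1)^2e^{\eta C_0}$, and therefore
\[
E\max_{t\le n}\Phi_t\le C_0+2\eta^{-1}\log(n+1).
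\]
Finally, $\|S\|\le\|Y\|+L\sum_p|\lambda_p|$, where $\|Y\|\le\sqrt\Phi$ and
\[
-1\le\lambda_p\le\alpha^{-1}\log(\Phi/\psi_0)\le\alpha^{-1}\big(\sqrt\Phi+\log(1/\psi_0)\big).
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{A strategy of Reality}

Reality chooses a test at random and reveals it gradually through the outcomes. This device comes from repeated games with incomplete information, cf.\ \cite{MZ}. The strategy does not look at the forecasts.

Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, and let $W$ be a test determined by them. Write
\[
W_t=E[W\mid\epsilon_1,\dots,\epsilon_t]=W_{t-1}+\epsilon_tH_t,
\]
where $H_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$.

\begin{lemma}
\label{lem:reality}
Let $z_t$ and $q_t\in[\rho,1-\rho]$ be functions of $\epsilon_1,\dots,\epsilon_{t-1}$. Let Reality draw $x_t$ with success probability $q_t+\rho\epsilon_t$. Then against every Forecaster
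\begin{equation}
\label{eq:reality}
E\sum_{t=1}^nW(p_t,z_t)(x_t-p_t)=E\sum_{t=1}^n\big\{W_{t-1}(p_t,z_t)(q_t-p_t)+\rho H_t(p_t,z_t)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $p_t$ and on the signs and moves before round $t$. Then $\epsilon_t$ is fair, and the later signs are fair and independent of $(\epsilon_t,x_t)$. Averaging first over the later signs and then over $x_t$ turns the $t$-th term on the left into $(W_{t-1}+\epsilon_tH_t)(q_t+\rho\epsilon_t-p_t)$. Now average over $\epsilon_t$.
\end{proof}

If $W_{t-1}(\cdot,z_t)$ crosses once at $q_t$, the first term on the right of \eqref{eq:reality} is non-negative for every forecast.

\section{Optimal rates}
\label{sec:rates}

\subsection{When defensive forecasting is optimal}
\label{subsec:gap}

We begin with a criterion that needs neither analyticity nor finite dimension.

\begin{theorem}
\label{thm:gap}
Let $\cW=-\cW$ be a class of $C^2$ functions on $[0,1]$ with $|w|,|w'|,|w''|\le1$ and with no common zero. Suppose that some $f$ in the linear span of $\cW$ has exactly one zero $q_0$ in $[0,1]$, and that $0<q_0<1$ and $f'(q_0)\ne0$. Then $\cE_n(\cW)\asymp\sqrt n$. If there is no such $f$, then $\cE_n(\cW)=O(n^{5/11})$.
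\end{theorem}

\begin{proof}
The bound $O(\sqrt n)$ is known. It also follows from Theorem \ref{thm:side} with $\cF=\{1,-1\}$, whose proof is independent of this one.

\emph{Suppose that $f$ exists.} We may assume that $f(0)>0$. Take $g\in\cW$ with $g(q_0)>0$. Choose $I=[q_0-2\rho,q_0+2\rho]\subset(0,1)$ on which $g\ge g_0>0$ and $f/g$ is strictly decreasing. Then choose $B,\kappa>0$ such that, for $|a|\le B$,
\[
f+ag\ge\kappa\ \text{ on }[0,q_0-\rho],\qquad f+ag\le-\kappa\ \text{ on }[q_0+\rho,1].
\]
Each such $f+ag$ crosses once, at a point $q(a)$ within $\rho$ of $q_0$. Moreover $(f+ag)(p)(q(a)-p)\ge\kappa\rho$ for $p\notin I$.

Let $a_t$ be the random walk from $0$ with steps $\sigma\epsilon_t$, where $\sigma=B/\lceil\sqrt{2n}\rceil$, stopped at $\pm B$. By Kolmogorov's inequality it has not stopped by time $n$ with probability at least $1/2$. Apply Lemma \ref{lem:reality} with $W=f+a_ng$ and $q_t=q(a_{t-1})$. After stopping, the terms on the right of \eqref{eq:reality} are non-negative. Before stopping, $H_t=\sigma g$. The term is then at least $\rho\sigma g_0$ if $p_t\in I$, and at least $\kappa\rho-\rho\sigma\max|g|$ otherwise. For large $n$ the second bound exceeds the first, so the right side is at least $n\rho\sigma g_0/2$. The left side is at most a constant times $E[\Err_n]$. Thus $\cE_n(\cW)$ has order at least $\sqrt n$.

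\emph{Suppose that no such $f$ exists.} We use the informed game with the cells $J=[j\delta,(j+1)\delta]$, where $1/\delta$ is an integer. For one cell put $a=\max(0,(j-1)\delta)$ and $b=\min(1,(j+2)\delta)$. Let $G$ be a grid in $[0,a]\cup[b,1]$ which contains $0,a,b,1$, has mesh at most $\delta^{3/2}$ in each part, and has $O(\delta^{-3/2})$ points. Put $v_p=\delta+\operatorname{dist}(p,J)\in[\delta,1]$.

We claim that every $f$ in the convex hull of $\cW$ satisfies
\begin{equation}
\label{eq:margin}
\min_{p\in G}s_pv_pf(p)\le18\delta^3.
\end{equation}
Suppose not. The error of linear interpolation on the grid is at most $\delta^3/8$, so $f>0$ on $[0,a]$ and $f<0$ on $[b,1]$. Hence $f$ vanishes somewhere in $(a,b)$. By assumption it has two zeros or a multiple zero there, so $f'$ also vanishes somewhere in $(a,b)$. Since $b-a\le3\delta$, we get $f(a)\le9\delta^2$. As $v_a\le2\delta$, \eqref{eq:margin} holds after all.

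By \eqref{eq:margin}, separation in $\R^G$ and the symmetry of $\cW$, there is a probability vector $\pi$ on $G$ with
\[
\Big|\sum_p\pi_pv_ps_pf(p)\Big|\le18\delta^3\qquad(f\in\cW).
\]
Run the quota strategy with $\lambda_p=\pi_pv_p$, omitting zero weights. By \eqref{eq:drift} we may take $\kappa=\delta$ in Lemma \ref{lem:quota}.

Let $N_J$ be the number of rounds in the cell. Since $E_t\xi_t\le v_{p_t}$, at time $n$ we have $E\sum_pA_p/v_p\le EN_J$. By Lemma \ref{lem:quota}, $\sum_pA_p/v_p\ge\tau-1-D/\delta$. Therefore the final value of $\tau$ satisfies $E\tau\le EN_J+1+3\delta^{-2}\log n$. Summing \eqref{eq:quota-gain} over the $1/\delta$ cells gives
\[
E[\Err_n]=O\big(\delta^{-5/2}+\delta^{-2}\log n+n\delta^3\big).
\]
Take $\delta\asymp n^{-2/11}$ and apply Lemma \ref{lem:informed}.
\end{proof}

\subsection{Classification of analytic families}
\label{subsec:main}

Let $c:[0,1]\to\R^d$ be real analytic in a neighborhood of $[0,1]$. If $c(p)=0$ for some $p$, Forecaster always announces $p$ and the error is zero. Otherwise $c$ belongs to exactly one of the following types.
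\begin{itemize}
\item[I.] No test of $c$ satisfies $f(0)>0>f(1)$.
\item[II.] $c$ is not of type I, and no test crosses once.
\item[III.] $c$ is not of type I, some test crosses once, and every such test has more than one zero in $[0,1]$.
\item[IV.] Some test crosses once and has only one zero in $[0,1]$.
\end{itemize}
Here zeros are counted without multiplicity. The following is our main theorem.

\begin{theorem}
\label{thm:main}
Let $c$ be analytic and nowhere zero. As $n\to\infty$, the minimax errors have the following orders, with constants depending on $c$.
\[
\begin{array}{l|cccc}
\text{\rm type}&\text{\rm I}&\text{\rm II}&\text{\rm III}&\text{\rm IV}\\ \hline
\cE_n(c)&1&\sqrt{\log n}&\log n&\sqrt n\\
\cE_n^{\det}(c)&1&\sqrt n&\sqrt n&\sqrt n
\end{array}
\]
\end{theorem}

The proof has four parts. Replacing $\R^d$ by the span of the values of $c$, we assume that $\theta^\top c\not\equiv0$ for $\theta\ne0$. Each such test has finitely many zeros. Put $\ell=\min\|c\|>0$ and $L=\max\|c\|$.

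\subsubsection{Types I and IV, and deterministic forecasts}

In type I we have $c(1)=kc(0)$ for some $k>0$, since otherwise a test with $f(0)>0>f(1)$ exists. Forecaster uses only $0$ and $1$, so that $S_t=A_tc(0)$ for a scalar $A_t$. He announces $0$ when $A_{t-1}\le0$ and $1$ otherwise. This keeps $A_t\in[-k,1]$. Conversely, one fair coin gives $E\|S_1\|\ge\ell/2$.

Lemma \ref{lem:defensive} gives $\cE_n\le\cE_n^{\det}\le L\sqrt n$ for every type. In type IV, let $f$ cross once at its only zero $q_0$, and take a test $g$ with $g(q_0)>0$. Then $f/g$ has a zero of odd order at $q_0$ and is strictly decreasing near it. This was the only use of the condition $f'(q_0)\neq0$ in the lower bound of Theorem \ref{thm:gap}. Hence $\cE_n\asymp\sqrt n$.

Reality knows $p_t$ when Forecaster is deterministic. The next lemma therefore completes the second row of the table.

\begin{lemma}
\label{lem:seeing}
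If $c$ is not of type I, there is $\kappa>0$ with the following property. For every $m$, some rule which chooses $x_t$ after seeing $p_t$ ensures $\max_{t\le m}\|S_t\|>\kappa\sqrt m$.
\end{lemma}

\begin{proof}
There are a unit vector $\theta$ and $0<\gamma<1/2$ such that $\theta^\top c\ge\gamma$ on $[0,\gamma]$ and $\theta^\top c\le-\gamma$ on $[1-\gamma,1]$. Put $R=\kappa\sqrt m$ and $Y_t=(LR/\gamma)\theta+S_t$. Choose $x_t=1$ if $p_t\le\gamma$ and $x_t=0$ if $p_t\ge1-\gamma$. Otherwise choose $x_t=1$ exactly when $Y_{t-1}^\top c(p_t)\ge0$.

Suppose that $\|S_t\|\le R$ for all $t\le m$. Then $(x_t-p_t)Y_{t-1}^\top c(p_t)\ge0$ and $|x_t-p_t|\ge\gamma$ in every round. Hence
\[
m\gamma^2\ell^2\le\|Y_m\|^2-\|Y_0\|^2\le(2L/\gamma+1)R^2,
\]
which is false for small $\kappa$.
\end{proof}

\subsubsection{Lower bounds for types II and III}

Here Reality tosses independent coins with a fixed success probability $q\in(0,1)$. She waits until they happen to imitate a rule which sees the forecast. Kulkarni, Reis and Rothvoss \cite{KRR} use this idea in online vector balancing.

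Divide time into blocks of length
\[
m=\left\lfloor\frac{\log n}{2\log(1/\min(q,1-q))}\right\rfloor .
\]
Given the past, a block follows a prescribed rule with probability at least $n^{-1/2}$. So for large $n$, some block follows it with probability at least $1/2$.

In type II take $q=1/2$, and apply the rule of Lemma \ref{lem:seeing} to the increments of $S_t$ within each block. A block which follows the rule makes $\Err_n\ge\kappa\sqrt m/2$. This proves the lower bound of order $\sqrt{\log n}$.

In type III let $f$ cross once, and let $q$ be its crossing point. Take a test $g$ with $g(0)>0>g(1)$. After a small perturbation, $g$ does not vanish at any of the finitely many zeros of $f$. Normalize both coefficient vectors to unit length. The functions $\max_{x\in\{0,1\}}g(p)(x-p)$ and $f(p)(q-p)$ are continuous and non-negative. The first vanishes only at zeros of $g$, and the second only at zeros of $f$. Hence their sum is at least some $\kappa'>0$.

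Let the rule choose the maximizing $x$, and put $T=\sum_{t\le n}f(p_t)(q-p_t)\ge0$. If some block follows the rule, then $2\Err_n+T\ge\kappa'm$. Also
\[
ET=E\sum_{t\le n}f(p_t)(x_t-p_t)\le E\|S_n\|.
\]
Thus $3E[\Err_n]\ge\kappa'm/2$, which has order $\log n$.

\subsubsection{The upper bound for type III}

For $0<q<1$ let $P_q=[0,1]\setminus\{q\}$ and $s_p=\operatorname{sign}(q-p)$. For $q=0$ let $P_0=[0,1]$, with $s_0=1$ and $s_p=-1$ for $p>0$. For $q=1$ let $P_1=[0,1]$, with $s_1=-1$ and $s_p=1$ for $p<1$.

\begin{lemma}
\label{lem:relation}
If $c$ is not of type IV, then for each $q\in[0,1]$ there are a non-empty finite set $G\subset P_q$ and weights $0<\lambda_p\le1$ with
\begin{equation}
\label{eq:relation}
\sum_{p\in G}\lambda_ps_pc(p)=0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the convex hull of $\{s_pc(p):p\in P_q\}$ does not contain the origin. By separation there is a test $f\not\equiv0$ with $s_pf(p)\ge0$ on $P_q$. By continuity $f(q)=0$. The convex hull of the finitely many vectors $s_pc(p)$ with $p\in P_q$ and $f(p)=0$ is compact and also omits the origin. Hence some test $g$ has $s_pg(p)>0$ at all these points. After a small perturbation we also have $g(q)\ne0$.

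Choose a small interval $N\ni q$, open in $[0,1]$, on which $g\ne0$ and $f/g$ is strictly monotone. For interior $q$ this is possible because $f/g$ has a zero of odd order. At an endpoint it is possible because $f/g$ is analytic and not constant.

By compactness, for small $\varepsilon>0$ the test $F=f+\varepsilon g$ satisfies $s_pF(p)>0$ outside $N$. Moreover $F(0)>0>F(1)$, where for $q\in\{0,1\}$ we use $s_qF(q)=\varepsilon s_qg(q)>0$. In $N$ the function $F=g\,(f/g+\varepsilon)$ has at most one zero. So $c$ is of type IV, a contradiction.
\end{proof}

Fix $q$ and its relation \eqref{eq:relation}. There are $\delta>0$ and a neighborhood of $q$ in $[0,1]$ such that, for $q_t$ in this neighborhood, each $p\in G$ is safe or has $s_p(q_t-p)\ge\delta$. Finitely many such neighborhoods cover $[0,1]$. Use them as cells, resolving overlaps arbitrarily, and run the quota strategy in each. The last term of \eqref{eq:quota-gain} vanishes. By \eqref{eq:drift} and Lemma \ref{lem:quota}, each cell has expected error $O(\log n)$. Lemma \ref{lem:informed} gives $\cE_n(c)=O(\log n)$.

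\subsubsection{The upper bound for type II}

Since no test crosses once, $\psi(q,q)>0$ for every $q\in(0,1)$. By continuity, $\psi(a,b)>0$ for some $a<q<b$. So any compact subinterval of $(0,1)$ is covered by finitely many cells in which Lemma \ref{lem:steer} gives the bound $O(\sqrt{\log n})$. The difficulty is at the endpoints, where $\psi(q,q)$ may tend to zero. By the symmetry $(p,x)\mapsto(1-p,1-x)$ it suffices to treat a neighborhood of $0$.

\begin{lemma}
\label{lem:endpoint}
In type II there are $b\in(0,1)$ and $k>0$ such that $\psi(a,b)\ge a^k$ for all small $a>0$.
\end{lemma}

\begin{proof}
We first find $b$ such that $\psi(a,b)>0$ for all $a\in(0,b)$. If there is none, there are $0<a_i<b_i\to0$ and tests $f_i$, with unit coefficient vectors, such that $f_i\ge0$ on $[0,a_i]$ and $f_i\le0$ on $[b_i,1]$. Along a subsequence the coefficient vectors converge. The limiting test $f\not\equiv0$ satisfies $f\le0$.

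The first non-zero Taylor coefficient of $f$ at $0$ is negative. For large $i$ the corresponding coefficient of $f_i$ is also negative, whereas the first non-zero coefficient of $f_i$ is positive. Thus $f_i$ vanishes at $0$ to a lower order than $f$. Fix such an $i$, so large that $f<0$ on $(0,b_i]$.

The ratio $r=f_i/(-f)$ is continuous on $(0,b_i]$. It has a pole at $0$, where it tends to $+\infty$, and it is strictly decreasing near $0$. So for large $T$ the function $r-T$ changes sign exactly once on $(0,b_i]$, from positive to negative. The same is true of $f_i+Tf=(-f)(r-T)$. This test is also non-positive on $[b_i,1]$. It therefore crosses once, a contradiction.

For the rate we use the theorem of van den Dries \cite{vdD} that the real field with restricted analytic functions is polynomially bounded. It implies that any positive function on $(0,b)$ which is first-order definable in this structure is at least $a^k$, for some $k>0$ and all small $a$. By \eqref{eq:psi}, $\psi(\cdot,b)$ is such a function.
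\end{proof}

Put $a=\exp(-\sqrt{\log n})$ with $n$ large. We cover $[0,b/2]$ by two cells.

In the cell $[2a,b/2]$ use the steering strategy with low forecasts $[0,a]$ and high forecasts $[b,1]$. A low forecast has $E_t\xi_t\ge q_t/2$ and $E_t|\xi_t|\le3q_t/2$. A high forecast has $E_t\xi_t\ge b/2$. So Lemma \ref{lem:steer} applies with $\alpha=\min(1/6,b/4)$, which does not depend on $n$, and with $\psi_0=a^k$. The expected error is $O(\sqrt{\log n})$.

In the cell $[0,2a)$ use the quota strategy with the relation \eqref{eq:relation} for $q=0$. Its only possible low forecast is the safe forecast $0$. Its high forecasts exceed a fixed $b'>0$. With $\kappa=\sqrt{\log n}$ they satisfy
\[
E_te^{-\kappa\xi_t}\le e^{-\kappa b'}(1+2ae^\kappa)=3e^{-\kappa b'}\le1
\]
for large $n$. Lemma \ref{lem:quota} gives the expected error $O(\kappa^{-1}\log n)=O(\sqrt{\log n})$.

The total number of cells does not depend on $n$. Lemma \ref{lem:informed} now finishes the proof of Theorem \ref{thm:main}.

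\medskip
We add two remarks. First, the logarithmic orders do not require knowledge of $n$. If Forecaster restarts on periods of length $2^{2^j}$, $j=1,2,\dots$, the bounds for these periods form a geometric series.

Second, if one coordinate of $c$ is the constant $1$, the same table holds with $\|S_n\|$ in place of $\Err_n$. Indeed, each of our lower bounds makes $E\|S_n\|$ large, or makes $\|S_t\|$ reach a large level $R$ with probability bounded below. When it does so, let $f=S_t^\top c/\|S_t\|$. One of the tests $f+L\ge0$ and $f-L\le0$ has gained at least $R$. Reality preserves this gain by playing only ones or only zeros, respectively, so that $\|S_n\|\ge R/(1+L)$.

\subsection{Side information}
\label{subsec:side}

If $Z$ is finite and each $c(\cdot,z)$ is analytic, the minimax order is the largest of the orders for the individual values of $z$. For the upper bound Forecaster runs a separate strategy for each $z$. For the lower bound Reality keeps $z$ fixed.

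Now let $Z$ be arbitrary, and let $\cF$ be a class of functions from $Z$ to $[-1,1]$. Its sequential Rademacher complexity \cite{RST} is
\[
\cR_n=\sup\,E\sup_{f\in\cF}\sum_{t=1}^n\epsilon_tf(z_t),
\]
where the outer supremum is over all choices of $z_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Thus $\cR_n/2$ is the worst expected final error of a forecaster who truthfully announces $1/2$ for fair coins. The next theorem shows that one monotone test prevents any forecaster from improving on this order.

\begin{theorem}
\label{thm:side}
Let $1\in\cF=-\cF$. The following bounds hold for every $n$.
\begin{itemize}
\item[\rm(i)] Let $\cW$ contain $\cF$ and the test $1/2-p$. Let each member of $\cW$ have the form $g(p)f(z)$, where $f\in\cF$, $|g|\le1$ and $g$ is $1$-Lipschitz. Then
\[
\cR_n/20\le\cE_n(\cW)\le\cE_n^{\det}(\cW)\le6\cR_n.
\]
\item[\rm(ii)] Let $B>0$ and $\cW=\{Bf(z)-\logit p:f\in\cF\}$, where $\logit p=\log(p/(1-p))$ and forecasts lie in $(0,1)$. Then
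\[
\frac{B}{1+e^B}\,\cR_n\le\cE_n(\cW)\le\cE_n^{\det}(\cW)\le\frac{Be^B}{1+e^B}\,\cR_n.
\]
\end{itemize}
\end{theorem}

The gains in (ii) are the derivatives at $s=0$ of the log capital of the logistic strategies $\logit\hat p=(1-s)\logit p+sBf(z)$, where $\hat p$ is Skeptic's corrected probability. For $s>0$ these are monotone strategies of the kind studied in Section 4.3 of \cite{KLTT}. The ratio of the two bounds in (ii) tends to one as $B\to0$.

\begin{proof}
\emph{Lower bounds.} Suppose that $h(p)+a$ crosses once, at a point of $[\rho,1-\rho]$, whenever $|a|\le B$. Choose $z_t$ as in the definition of $\cR_n$, and choose $F\in\cF$ depending on all the signs, so that $E\sum_t\epsilon_tF(z_t)$ is arbitrarily close to $\cR_n$.

Put $W=h(p)+BF(z)$. Then $W_{t-1}(p,z_t)=h(p)+a_t$ with $|a_t|\le B$. Let $q_t$ be its crossing point. The function
\[
H_t(p,z_t)=BE[\epsilon_tF(z_t)\mid\epsilon_1,\dots,\epsilon_{t-1}]
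\]
does not depend on $p$. So Lemma \ref{lem:reality} gives
\[
E\sum_t\big(h(p_t)+BF(z_t)\big)(x_t-p_t)\ge\rho B\,E\sum_t\epsilon_tF(z_t).
\]
For (i) take $h=1/2-p$ and $B=\rho=1/4$. The left side is then at most $\frac54E[\Err_n]$. For (ii) take $h=-\logit p$ and $\rho=1/(1+e^B)$.

\emph{Upper bounds.} We use a standard online learner, cf.\ \cite{RSS}. After seeing $z_t$ it outputs $\hat y_t\in[-1,1]$, and for arbitrary responses $y_t\in[-1,1]$ it guarantees
\begin{equation}
\label{eq:learner}
\sup_{f\in\cF}\sum_{t\le m}f(z_t)y_t\le\cR_n+\sum_{t\le m}\hat y_ty_t\qquad(m\le n).
\end{equation}
To construct it, define for bounded $A:\cF\to\R$
\[
U_k(A)=\sup\,E\sup_f\Big\{A(f)+\sum_{i\le k}\epsilon_if(z_i)\Big\},
\]
with the outer supremum as in $\cR_n$, and put $e_z(f)=f(z)$. In round $t$ let $k=n-t$ and $A=\sum_{i<t}y_ie_{z_i}$, and output
\[
\hat y_t=\tfrac12\{U_k(A+e_{z_t})-U_k(A-e_{z_t})\}.
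\]
The average of these two values of $U_k$ is at most $U_{k+1}(A)$. By convexity, $U_k(A+ye_{z_t})\le U_{k+1}(A)+y\hat y_t$ for $|y|\le1$. Since $U_n(0)=\cR_n$ and $U_k(A)\ge\sup_fA(f)$, summation gives \eqref{eq:learner}.

For (ii), announce $p_t$ with $\logit p_t=B\hat y_t$, and give the learner the response $y_t=(1+e^{-B})(x_t-p_t)\in[-1,1]$. Multiplying \eqref{eq:learner} by $Be^B/(1+e^B)$ gives the bound.

For (i) we combine learners with a calibration procedure, as in \cite{OKK,FP}. Put $\omega_j=1/\max(j,1)$ for $j\ge0$. Run one learner for each $j$, with responses $y_t^j=\cos(j\pi p_t)(x_t-p_t)$, and let $T^j_m=\sum_{t\le m}\hat y_t^jy_t^j$. Choose $p_t$ by Lemma \ref{lem:defensive} with $\phi_t(p)=(\omega_j\hat y_t^j\cos j\pi p)_{j\ge0}\in\ell^2$. Then
\[
\sum_j(\omega_jT_m^j)^2\le n\sum_j\omega_j^2=n(1+\pi^2/6).
\]
Each admissible $g$ has a cosine expansion $\sum_ja_j\cos j\pi p$. Parseval's identity for $g'$ gives $\sum_j(a_j/\omega_j)^2\le1+2/\pi^2$. Note that $(1+2/\pi^2)(1+\pi^2/6)<4$. By \eqref{eq:learner}, the symmetry of $\cF$ and the Cauchy--Schwarz inequality,
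\[
\sum_{t\le m}g(p_t)f(z_t)(x_t-p_t)\le\sum_j|a_j|(\cR_n+|T_m^j|)\le2\cR_n+2\sqrt n.
\]
Finally $\cR_n\ge E|\sum_t\epsilon_t|\ge\sqrt{n/3}$, by H\"older's inequality and $E(\sum_t\epsilon_t)^4\le3n^2$.
\end{proof}

\section{Examples}
\label{sec:examples}

All four types already occur for an intercept and one regressor, $c=(1,h)^\top$. Table \ref{tab:examples} gives one example of each, with $u=2p-1$.

\begin{table}[htbp]
\caption{Minimax orders for $c=(1,h)^\top$}
\label{tab:examples}
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
$h$&type&randomized&deterministic\\ \hline
$p(1-p)$&I&$1$&$1$\\
$\cos3\pi p$&II&$\sqrt{\log n}$&$\sqrt n$\\
$u(u^2-3/4)^2$&III&$\log n$&$\sqrt n$\\
$p$&IV&$\sqrt n$&$\sqrt n$\\ \hline
\end{tabular}
\end{center}
\end{table}

Only the first function has $h(0)=h(1)$. The second crosses each level in $(-1,1)$ three times. The third is odd in $u$. For $0\le u\le1$ it rises from $0$ to about $0.139$, returns to $0$, and ends at $1/16$. Hence $0$ is the only level which it crosses exactly once, and it touches this level at two further points.

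The results also separate the logistic strategies of \cite{KLTT}. If the regressors take finitely many values and do not involve the forecast, Forecaster can keep $S_n$ bounded. By concavity he then keeps the capital bounded for all regression parameters in a bounded set, even when the parameter is chosen in hindsight. This applies to their Strategy 1, which has only an intercept. Their Strategy 2 adds the regressor $\logit p$. By Theorem \ref{thm:side}(ii), Reality can then force an error of order $\sqrt n$ against every forecaster.

\section{Summary and discussion}
\label{sec:summary}

For smooth tests, the rate of defensive forecasting is optimal exactly when Skeptic has a bet which is positive below one price and negative above it, with a simple zero there. For finite analytic families, only three other non-zero orders occur. Testing the calibration slope makes the minimax error for any class of side information comparable to its sequential Rademacher complexity.

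Several questions remain. We do not claim that the exponent $5/11$ in Theorem \ref{thm:gap} is sharp. Our randomized strategies are explicit in the informed game, but Lemma \ref{lem:informed} converts them by backward induction, and efficient direct versions would be useful. Finally, the relation \eqref{eq:relation} depends on $q$ only through the side on which each forecast lies. This is special to binary outcomes, and we do not know which orders occur with three or more outcomes.

\end{document}
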